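\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tx}{\tilde\xi}
\newcommand{\U}{\mathcal{U}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\es}{\varnothing}

\title{Extinction time of the near-critical\\ contact process on random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the contact process on a random $d$-regular graph with $n$ vertices, for any fixed $d\ge3$, started with every vertex infected. When the infection rate is within $o(1/\log n)$ of the survival threshold of the $d$-regular tree, we show that the extinction time behaves like that of the stochastic logistic model with an effective population size proportional to $n$. In a critical window of width $n^{-1/2}$, the rescaled number of infected vertices converges to a logistic Feller diffusion, and the extinction time has order $\sqrt n$ and a limit law. Below the window it has Gumbel fluctuations, and above the window we find the leading term of its logarithm. The same results hold on regular two-sided expanders with few short cycles. We also obtain the Kolmogorov and Yaglom limit theorems for the contact process on the tree at its survival threshold.
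\end{abstract}

\section{Introduction}
The stochastic logistic model is the contact process on a complete graph. It is tractable because the number of infected vertices is a Markov chain. On a graph of bounded degree this number is not Markov, and infected vertices remain clustered however rare they are. In this article we show that, near the epidemic threshold, the logistic model nevertheless describes the contact process on a random $d$-regular graph, for every $d\ge 3$. Clustering changes only the growth rate, the effective population size and the unit in which infections are counted.\\

The logistic model is well understood. Andersson and Djehiche \cite{AD} treat fixed infection rates, Dolgoarshinnykh and Lalley \cite{DL} the critical window, and Brightwell, House and Luczak \cite{BHL} the barely subcritical regime. Foxall \cite{F16} reproves a step of the last result by sample path estimates, and gives a general classification in \cite{F18}. A critical diffusion limit for a model with several types is obtained in \cite{BDF}.

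On random regular graphs, Mourrat and Valesin \cite{MV} and Lalley and Su \cite{LS} show that the transition occurs at the survival threshold $\lambda_c$ of the tree. The extinction time is logarithmic in $n$ for fixed $\lambda<\lambda_c$ and exponential for fixed $\lambda>\lambda_c$. We know of no earlier limit theorem for these graphs at or near $\lambda_c$. On the tree, the triangle condition \cite{Sch,BW} gives critical exponents, with bounds that match up to constants. Sharp critical asymptotics are known for sufficiently spread-out lattice models above four dimensions \cite{HS,HH}, by the lace expansion, which needs a small parameter.\\

Following \cite{F16}, we work with the drift and diffusivity of a non-Markov observable. We first prove a Liouville theorem on the tree, by repeatedly splitting off isolated infections. It identifies the local structure of a sparse epidemic, and with it the diffusivity. Self-duality then converts the variance of one cluster into the quadratic term of the drift. The sample path estimate of \cite{F16} shows that these formulas remain valid over very long times. We borrow the comparison with the universal cover from \cite{MV}, and the view from a typical infected site from Swart \cite{Sw}. Our condition on short cycles is modelled on that of Nachmias \cite{Na} for percolation, and our time-averaged observable is a perturbed test function in the sense of Kurtz (see \cite{EK}).\\

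Section \ref{sec:main} states the result on extinction times, together with three theorems on which it rests. Section \ref{sec:app} applies those theorems to each regime and to the critical process on the tree. Their proofs are in Section \ref{sec:proof}.\\

We assume throughout that $\lambda-\lambda_c=o(1/\log n)$, so that the infection mixes over the graph before its size changes appreciably. Above the window we determine the exponent of the extinction time, but not the prefactor.

\section{Definition and Main Results}\label{sec:main}
Fix $d\ge3$. In the contact process on a $d$-regular graph, each infected vertex recovers at rate $1$ and infects each neighbour at rate $\lambda$. Let $\xi^A_t$ be the infected set at time $t$, started from a finite set $A$. We identify $x$ with $\{x\}$. We use the usual construction from Poisson recovery marks and infection arrows \cite{Lig}, which gives additivity and self-duality:
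$$\xi_t^{A\cup B}=\xi_t^A\cup\xi_t^B,\qquad \P(\xi_t^A\cap B\ne\es)=\P(\xi_t^B\cap A\ne\es).$$

For a function $F$ of finite sets let $D_vF(A)=F(A\cup v)-F(A\setminus v)$. The \emph{drift} and \emph{diffusivity} of $F(\xi_t)$, when $\xi_t=A$, are
$$\mu(F)=\sum_{x\in A}\Big(-D_xF+\lambda\sum_{v\sim x,\,v\notin A}D_vF\Big),\qquad
\sigma^2(F)=\sum_{x\in A}\Big((D_xF)^2+\lambda\sum_{v\sim x,\,v\notin A}(D_vF)^2\Big).$$
Our observables grow at most polynomially in $|A|$, and $|\xi_t|$ is dominated by a Yule process, so subtracting the integrated drift leaves a martingale $\mathcal M$. Its predictable quadratic variation $\langle \mathcal M\rangle$ is the integrated diffusivity. If its jumps are at most $c_\Delta$, the sample path estimate \cite[Theorem 4]{F16} states that for $a,\vartheta>0$ and either sign,
\begin{equation}\label{eq:spe}
\P\Big(\pm(\mathcal M_t-\mathcal M_0)\ge a+\tfrac{\vartheta}{2}e^{\vartheta c_\Delta}\langle \mathcal M\rangle_t\ \hbox{ for some } t\Big)\le e^{-\vartheta a}.
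\end{equation}
The letters $C,c$ denote positive constants that may change from line to line.\\

Let $\T$ be the $d$-regular tree with root $o$. Write $\tx^A$ for the process on $\T$, and $\tx=\tx^o$. Let $\lambda_c$ be the infimum of the rates at which $\tx$ survives forever with positive probability, and let $\ep=\lambda-\lambda_c$. We use two known facts, both proved in \cite[Part I, Section 4]{Lig}. First (see also \cite{MSZ}), there is a continuous \emph{growth rate} $r=r(\lambda)$, with $r(\lambda_c)=0$, such that
\begin{equation}\label{eq:growth}
e^{rt}\le\E|\tx_t|\le Ce^{rt},\qquad C=C(d).
\end{equation}
Second, let $\ell:\T\to\mathbb Z$ satisfy $\ell(o)=0$, with every $x$ having one neighbour at height $\ell(x)-1$ and $d-1$ at height $\ell(x)+1$. Then
\begin{equation}\label{eq:gap}
\E\sum_{x\in\tx_t}(d-1)^{-\ell(x)/2}\to0\quad\hbox{as } t\to\infty,\quad\hbox{when }\lambda=\lambda_c.
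\end{equation}
This is the estimate behind the existence of an intermediate phase on $\T$ (see also \cite{St}). Our first result sharpens \eqref{eq:growth}.

\begin{theorem}[Growth on the tree]\label{thm:tree}
There are constants $m,\beta,\kappa>0$, depending only on $d$, such that the following hold as $\lambda\to\lambda_c$ and $t\to\infty$ in any manner.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item $r=(\beta+o(1))\ep$ and $\E|\tx_t|\sim me^{rt}$.
\item If $rt$ stays bounded, then $\E|\tx_t|^2\sim2m^2\kappa\int_0^te^{r(2t-s)}ds$ and $\E|\tx_t|^3=O(t^2)$.
\item $\P(\tx_t\ne\es)=O(1/t+r^+)$.
\end{enumerate}
\end{theorem}

Now let $G_n$ be a simple $d$-regular graph on a set $V$ of $n$ vertices. From here on $\xi$ is the process on $G_n$. Let $Q_k(x,y)$ be the probability that a non-backtracking random walk from $x$ is at $y$ after $k$ steps. We assume, for some fixed $\alpha>0$ and all large $n$:
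\begin{enumerate}[noitemsep,label=(G\arabic*)]
\item All adjacency eigenvalues but the largest lie in $[-d+\alpha,d-\alpha]$.
\item $n^{-1}\tr Q_k\le n^{-1/2-\alpha}$ for every $k\ge1$.
\end{enumerate}
Let $J$ be the matrix with entries $1/n$. As in \cite{ABLS}, (G1) implies the operator norm bound
\begin{equation}\label{eq:nb}
\|Q_k-J\|\le Ce^{-ck}.
\end{equation}
Indeed, on an eigenvector with eigenvalue $a$ we have $aQ_k=Q_{k-1}+(d-1)Q_{k+1}$, and for $|a|\le d-\alpha$ the characteristic roots of this recursion lie uniformly inside the unit disc.

A uniformly random $d$-regular graph satisfies (G1) and (G2) with $\alpha=1/10$, with probability tending to one. For (G1) this follows from Friedman's bound $2\sqrt{d-1}+o(1)$ on the nontrivial eigenvalues \cite{Fr}. Then \eqref{eq:nb} gives (G2) for $k\ge C\log n$. For smaller $k$, exposing the configuration model along the walk shows that $n^{-1}\tr Q_k$ has mean $O(k^2/n)$. Conditioning on simplicity costs a constant factor, and Markov's inequality applies.

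\begin{theorem}[Extinction time]\label{thm:main}
Let $G_n$ satisfy (G1) and (G2), or be a uniformly random $d$-regular graph. Let $\lambda=\lambda_n$ satisfy $\ep\log n\to0$, and define
$$\tau=\inf\{t:\xi_t^V=\es\},\qquad n_e=n/(m\kappa^2).$$
\begin{enumerate}[label=(\roman*)]
\item If $r\sqrt{n_e}\to-\infty$, then for every $w\in\R$,
$$\P\big(|r|\tau-\log(n_er^2)\le w\big)\to e^{-e^{-w}}.$$
\item If $r\sqrt{n_e}\to a\in\R$, then $|\xi^V_{t\sqrt{n_e}}|/\sqrt{mn}$ converges in distribution, locally uniformly in $t\in(0,\infty)$, to the solution of
$$dZ=(aZ-Z^2)\,dt+\sqrt{2Z}\,dW,\qquad Z_0=\inf\es=\infty,$$
where $W$ is Brownian motion. Moreover $\tau/\sqrt{n_e}$ converges in distribution to the time at which $Z$ hits $0$. Under (G1) and (G2) all moments converge, and $\E\tau\sim(\pi/2)^{3/2}\sqrt{n_e}$ at $\lambda=\lambda_c$.
\item If $r\sqrt{n_e}\to+\infty$, then $\log(r\tau)/(n_er^2)\to1/2$ in probability.
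\end{enumerate}
\end{theorem}

The formulas for $\tau$ are those of the near-critical logistic model with $n_e$ individuals and infection rate $1+r$. The diffusion $Z$ comes down from infinity and is absorbed at $0$ in finite time \cite{Lam}. It suffices to prove the theorem for deterministic sequences satisfying (G1) and (G2). The conclusions then hold for random regular graphs, both conditionally on the graph (in probability) and, for the limit laws, after averaging over it.\\

For the rest of the paper, statements about $G_n$ assume (G1), (G2) and $\ep\log n\to0$. Let $T=C_0\log n$, where $C_0=C_0(d,\alpha)$ is fixed in Section \ref{sec:proof}. Note that $rT\to0$. A \emph{scale} is a sequence $N=N_n$ with $T=o(N)$ and $N\le\sqrt n$. Given a scale, define
$$H_t(A)=\E|\xi_t^A|,\qquad X(A)=\frac Nn|A|,\qquad \hat X(A)=\frac NnH_T(A).$$
Let $\Pi_z$ contain each vertex independently with probability $1-e^{-z/(mN)}$. The next result says that after time $T$, an arbitrary sparse set $B$ acts like $\Pi_z$ with $z=\hat X(B)$.

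\begin{theorem}[Loss of memory]\label{thm:mem}
Fix a scale and $M<\infty$. The following hold as $n\to\infty$, uniformly over $0\le z\le M$, over sets $B$ with $X(B)\le M$, and over the indicated $\Gamma$ and $s$.
\begin{enumerate}[label=(\alph*)]
\item $\hat X(\Pi_z)-z\to0$ in $L^2$.
\item If $\Gamma$ is a finite measure on subsets of $V$ with $\Gamma\{A:x\in A\}\le MN/n$ for all $x$, then
$$\int\P(\xi_T^A\cap B\ne\es)\,\Gamma(dA)=\int\E\big[1-e^{-\hat X(B)|\xi_T^A|/(mN)}\big]\Gamma(dA)+o(1).$$
\item If $0\le s\le\sqrt n$ and $rs\le M$, then
$$\frac NnH_{s+T}(B)=N\,\E\big[1-e^{-\hat X(B)|\tx_{s+T}|/(mN)}\big]+e^{rs}\big(O(s^2/n)+o(1)\big).$$
\end{enumerate}
\end{theorem}

Lastly, we find an observable close to $X$ with the drift and diffusivity of a logistic model.

\begin{theorem}[Drift and diffusivity]\label{thm:dd}
Fix a scale with $Nr\to\theta\in\R$, and let $b(z)=\theta z-\kappa z^2$. For each $M\ge1$ and $\eta\in(0,1)$ there are $c>0$ and, for large $n$, a function $Y$ on subsets of $V$ with the following properties. We have $Y(\es)=0$ and $0\le D_vY\le CN/n$, with $C$ independent of $M$ and $\eta$. Call a set \emph{good} if at this set
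$$|Y-X|\le\eta,\qquad|N\mu(Y)-b(Y)|\le\eta,\qquad\Big|\frac nN\sigma^2(Y)-2m\kappa Y\Big|\le\eta.$$
Start from any $B$ with $X(B)\le M$. Let $\zeta$ be the first time $s\ge T$ at which $\xi_s$ is not good, and $\zeta'$ the first time $s\ge T$ at which $Y(\xi_s)>M$. Then for all $t\ge0$,
\begin{equation}\label{eq:good}
\P(\zeta\le t\wedge\zeta')\le(t+1)e^{-cn/(NT)}.
\end{equation}
\end{theorem}

\section{Applications}\label{sec:app}
Here we deduce Theorem \ref{thm:main} from the other three theorems. The coupling in Lemma \ref{lem:cover} below shows that $|\xi_t^x|$ is stochastically dominated by $|\tx_t|$. Hence $0\le D_vH_t\le Ce^{rt}$, and by duality $\P(x\in\xi_t^V)\le\P(\tx_t\ne\es)$. Integrating the diffusivity of the martingale $H_{t-s}(\xi_s^A)$ gives
\begin{equation}\label{eq:var}
\var|\xi_t^A|\le C|A|\int_0^te^{r(2t-s)}ds,
\end{equation}
and the same bound holds on $\T$. In particular $X(\xi_T^B)-\hat X(B)\to0$ in probability when $X(B)$ is bounded.\\

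\noindent\textbf{ODE and diffusion approximation.} The two approximations have the same proof.

\begin{lemma}\label{lem:limit}
Suppose $Nr\to\theta$ and $N^2/n\to\iota\in\{0,1\}$. Start from $\Pi_z$, or from $V$, in which case put $z=\infty$. Then $X(\xi_{tN})$ converges in distribution, locally uniformly in $t\in(0,\infty)$, to the solution of
$$d\sX=b(\sX)\,dt+\sqrt{2\iota m\kappa\sX}\,dW,\qquad\sX_0=z.$$
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:dd} with $M\to\infty$ and $\eta\to0$ so slowly that the bound \eqref{eq:good} tends to zero for $t=O(N)$. The jumps of $Y(\xi_{T+tN})$ tend to zero uniformly. With probability tending to one, until it leaves any fixed bounded interval, its drift and diffusivity in the variable $t$ are $b(Y)+o(1)$ and $2\iota m\kappa Y+o(1)$, and $Y-X=o(1)$. The limiting equation is non-explosive and has pathwise uniqueness. The martingale diffusion approximation theorem \cite[Chapter 7, Theorem 4.1]{EK} therefore gives convergence whenever $X(\xi_0)$ is tight and $X(\xi_T)$ converges in law. For the initial set $\Pi_z$, Theorem \ref{thm:mem}(a) gives $X(\xi_T)\to z$.

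For the initial set $V$, Theorem \ref{thm:tree}(c) bounds $\E X(\xi_{t_0N})$ for each $t_0>0$. Restarting at time $t_0N$ shows that the processes are tight on $(0,\infty)$ and that every limit solves the equation there. By monotonicity, its marginal at $t$ dominates that of the solution from any finite $z$. By comparison of solutions, it is dominated by the marginal at $t-t_0$ of the solution from $\infty$. Let $z\to\infty$ and $t_0\to0$.
\end{proof}

\noindent\textbf{The critical window.} We prove Theorem \ref{thm:main}(ii). Take $N=\sqrt n$ in Lemma \ref{lem:limit}. The process $Z_t=\sX_{t/(\kappa\sqrt m)}/\sqrt m$ solves the stated equation, which gives the first assertion.

Weak convergence implies $\limsup\P(\tau\le tN)\le\P(\sX_t=0)$. For $s>0$, additivity and Theorem \ref{thm:tree}(c) imply
$$\limsup\P(\tau>(t+s)N)\le\lim\E\big[1\wedge C_sX(\xi^V_{tN})\big]\le\P(\sX_t>0).$$
Thus $\tau/N$ converges in law to the absorption time of $\sX$. By monotonicity, $\P(\tau>ktN)\le\P(\tau>tN)^k$ for integer $k$, so all moments converge. When $a=0$, the scale and speed densities of $Z$ are $e^{z^2/2}$ and $z^{-1}e^{-z^2/2}$. Its mean absorption time is then
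$$\int_0^\infty\frac{e^{-z^2/2}}z\int_0^ze^{y^2/2}\,dy\,dz=\int_0^1\int_0^\infty e^{-(1-u^2)z^2/2}\,dz\,du=(\pi/2)^{3/2}.$$

\noindent\textbf{Below the window.} We prove Theorem \ref{thm:main}(i) by letting the process meet its dual halfway. Take $N=1/|\ep|$, so that $\theta=-\beta$ and $\iota=0$. Define $t$ by $n_er^2e^{2rt}=e^{-w}$. Then $e^{rt}$ is of order $N/\sqrt n$, $t/N\to\infty$ and $t=o(\sqrt n)$. We claim that
\begin{equation}\label{eq:half}
|\xi^V_{t+T}|/\sqrt n\to z:=\sqrt m\,e^{-w/2}\quad\hbox{in probability.}
\end{equation}

Fix $L\ge1$, and let $B=\xi^V_{LN}$ and $s=t-LN$. By Lemma \ref{lem:limit}, both $X(B)$ and $\hat X(B)$ tend in probability to $z_L=\beta/(\kappa(e^{\beta L}-1))$. By \eqref{eq:var}, $\E|\tx_{s+T}|^2\le CNe^{rs}$. Expanding the exponential in Theorem \ref{thm:mem}(c) and using Theorem \ref{thm:tree}(a), we find that in probability
$$H_{s+T}(B)=\frac nNe^{rs}\big(z_L+O(z_L^2)+o(1)\big)=z\sqrt n\,\big(1+O(e^{-\beta L})+o(1)\big),$$
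with $O$-constants independent of $L$. The conditional variance of $|\xi^V_{t+T}|$ given $B$ is at most $C|B|Ne^{rs}$, which is $o(n)$ in probability. Letting $L\to\infty$ proves \eqref{eq:half}.

Now let $A,B$ be independent copies of $\xi_t^V$. By duality, $\P(\tau>2t+T)=\P(\xi_T^A\cap B\ne\es)$. Also
$$\P(x\in A)\le\E|\tx_{t-N}|\ \P(\tx_N\ne\es)\le Ce^{rt}/N\le C/\sqrt n.$$
We may therefore apply Theorem \ref{thm:mem}(b) at the scale $\sqrt n$, conditionally on $B$, with $\Gamma$ the law of $A$. At this scale $X(B)$ is tight, and $\hat X(B)\to z$ by \eqref{eq:half}. It follows that
$$\P(\tau\le2t+T)\to e^{-z^2/m}=e^{-e^{-w}}.$$
Since $|r|(2t+T)=\log(n_er^2)+w+o(1)$, this is the result.\\

\noindent\textbf{Above the window.} We prove Theorem \ref{thm:main}(iii). Take $N=1/\ep$, so that $\theta=\beta$ and $\omega:=n/N^2\to\infty$. Let
$$z_*=\beta/\kappa,\qquad\Phi(z)=(z-z_*)^2/(2m),$$
so that $b(z)=-m\kappa z\Phi'(z)$ and $\omega\Phi(0)\sim n_er^2/2$. The exponent $n/(NT)$ is of larger order than $\omega+\log n$. So for every fixed $C$, the bound \eqref{eq:good} with $t=Ne^{C\omega}$ is $o(e^{-C\omega})$.

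Let $\Psi$ have a Lipschitz derivative. While $Y$ is bounded, the jumps of $\omega\Psi(Y)$ are $O(1/N)$. Taylor expansion gives, at good sets with $Y\le M$,
\begin{equation}\label{eq:lyap}
N\mu(e^{\omega\Psi(Y)})=\omega e^{\omega\Psi(Y)}\Big(m\kappa Y\,\Psi'(Y)\big(\Psi'(Y)-\Phi'(Y)\big)+O(\eta)+o(1)\Big).
\end{equation}
We fix a small $\rho>0$, and then choose $\eta$ small in terms of $\rho$.

For the lower bound, take $\Psi=(1-\rho)\Phi$ and start from $\Pi_{z_*}\subset V$. With probability tending to one, $|Y(\xi_T)-z_*|\le\rho$. Stop when the set is not good or $Y$ leaves $(\rho,2z_*)$. Until then \eqref{eq:lyap} is negative if $|Y-z_*|\ge\rho$, and at most $C\omega e^{\omega\rho^2/(2m)}$ otherwise. Outside that interval $\Phi\ge\Phi(\rho)$. By optional stopping, for $t\le e^{\omega\Phi(0)}$,
$$\P(\tau\le tN)\le(1+C\omega t)\exp\big(\omega\rho^2/(2m)-\omega(1-\rho)\Phi(\rho)\big)+o(1).$$
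As $\rho$ is arbitrary, $\log(\tau/N)\ge\omega(\Phi(0)-o(1))$ in probability.

For the upper bound, start from $V$. By Theorem \ref{thm:tree}(c) there is $M>z_*+1$, independent of $\rho$, such that with probability at least $1/2$ we have $X(\xi_N)\le M$ and $Y(\xi_{N+T})\le M-1$. Define $\Psi$ by
$$\Psi'=\min(\Phi',0)-\rho,\qquad\Psi(M)=0.$$
Then $\Psi(0)=\Phi(0)+\rho M$ and $\Psi'(\Psi'-\Phi')\ge\rho^2$. Let $c_1=m\kappa\rho^3/2$. By \eqref{eq:lyap},
$$\exp\big(\omega\Psi(Y(\xi_{N+T+tN}))-c_1\omega t\big)$$
is a submartingale until the set is not good or $Y\notin(\rho,M]$. On the above event it starts from at least $e^{\omega\rho}$. It never exceeds $e^{\omega\Psi(0)}$, and it is at most $1$ if $Y>M$ or $t=\Psi(0)/c_1$. Optional stopping and \eqref{eq:good} show that, with probability at least $e^{-\omega\Psi(0)}$, a good set with $Y\le\rho$ is reached within time $C_\rho N$.

Such a set has at most $2\rho n/N$ elements. By Harris' inequality and Theorem \ref{thm:tree}(c), it dies out within a further time $N$ with probability at least $(1-C/N)^{2\rho n/N}$. Altogether,
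$$\P(\tau\le C_\rho N)\ge e^{-\omega(\Phi(0)+C\rho)}.$$
Repeating the attempt, and using monotonicity, gives the matching upper bound. This completes the proof of Theorem \ref{thm:main}.\\

\noindent\textbf{The critical process on the tree.} The ODE approximation also gives a direct meaning to $\kappa$.

\begin{corollary}[Kolmogorov and Yaglom limits]
At $\lambda=\lambda_c$, we have $t\,\P(\tx_t\ne\es)\to1/\kappa$. Given $\tx_t\ne\es$, the law of $|\tx_t|/t$ converges to the exponential distribution with mean $m\kappa$.
\end{corollary}

\begin{proof}
Take $N=t$ and graphs satisfying (G1) and (G2) with $n\sim t^4$. By Lemma \ref{lem:limit} and \eqref{eq:var}, $(N/n)H_N(\Pi_z)\to z/(1+\kappa z)$ in probability. Theorem \ref{thm:mem}(a) and (c) then give
$$t\,\E\big[1-e^{-z|\tx_t|/(mt)}\big]\to z/(1+\kappa z).$$
Letting $z\to\infty$ shows $\liminf t\P(\tx_t\ne\es)\ge1/\kappa$. Conversely, Theorem \ref{thm:tree}(c) and concavity give, for $\eta>0$,
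$$\P(\tx_{(1+\eta)t}\ne\es)\le\E\Big[1\wedge\frac{C|\tx_t|}{\eta t}\Big]\le\frac{\E[1-e^{-z|\tx_t|/(mt)}]}{1-e^{-z\eta/(Cm)}}.$$
Let $t\to\infty$, then $z\to\infty$, then $\eta\to0$ to obtain the first assertion. The conditional Laplace transform of $|\tx_t|/(mt)$ therefore tends to $1/(1+\kappa z)$.
\end{proof}

\section{Proofs}\label{sec:proof}
The first lemma, valid on $\T$ and on $G_n$, compares one contact process with the union of two independent ones. We write $\B_R(x)$ for the ball of radius $R$ about $x$, and $\B_R=\B_R(o)$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $F$ have bounded differences $D_vF$, let $F_t(A)=\E F(\xi_t^A)$, and suppose $|D_vF_t|\le L_t(v)$. If $\xi,\xi'$ are independent and start from $A,A'$, then
$$\big|F_t(A\cup A')-\E F(\xi_t\cup\xi'_t)\big|\le\int_0^t\sum_x\P(x\in\xi_s)\P(x\in\xi'_s)\Big(L_{t-s}(x)+\lambda\sum_{v\sim x}L_{t-s}(v)\Big)ds.$$
\end{lemma}

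\begin{proof}
The union has the rates of a contact process, except that a vertex of $\xi_s\cap\xi_s'$ cannot leave it and infects at rate $2\lambda$. Since $\partial_tF_t=\mu(F_t)$, the drift of $F_{t-s}(\xi_s\cup\xi'_s)$ consists only of these extra terms.
\end{proof}

\noindent\textbf{Harmonic functions on the tree.} A kernel on $\T$ is \emph{radial} if it depends only on distance. For a nonnegative radial kernel $P$, the function $(d-1)^{-\ell/2}$ is an eigenfunction with eigenvalue
$$\|P\|_*=\sum_yP(o,y)(d-1)^{-\ell(y)/2}.$$
Thus $\|\cdot\|_*$ is multiplicative, and by the Schur test it bounds the operator norm on $\ell^2(\T)$. If $\|P\|_*<\infty$, the part of $P$ at distances at least $R$ has norm tending to zero as $R\to\infty$.

Let $p_t(x,y)=\P(y\in\tx_t^x)$, and let $q_t=p_tp_t$ be its square as a kernel. We have $e^{-s}p_t\le p_{t+s}\le p_tp_s$. By \eqref{eq:gap}, submultiplicativity and continuity in $\lambda$, there are $\lambda^*>\lambda_c$ and $\gamma>0$ such that $\|p_t\|_*\le Ce^{-\gamma t}$ for $\lambda\le\lambda^*$. From now on $\lambda\le\lambda^*$ is close enough to $\lambda_c$ that $|r|\le\gamma/2$. With $q^*$ computed at $\lambda^*$, define
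$$K=\int_0^\infty e^{\gamma s}q_s^*\,ds,\qquad\hbox{so that}\quad\|K\|_*<\infty.$$
Lemma \ref{lem:dec} with $F(A)=|A|$, together with $q_t\le C\int_t^{t+1}q_s\,ds$, gives
\begin{equation}\label{eq:meet}
\E|\tx_t^x\cap\tx_t^y|\le Ce^{rt}\int_0^{t+1}e^{-rs}q_s(x,y)\,ds\le Ce^{rt}K(x,y).
\end{equation}
Let $h_t(A)=e^{-rt}\E|\tx_t^A|$. Since $D_vh_t(A)=e^{-rt}\E|\tx_t^v\setminus\tx_t^{A\setminus v}|$, we have $0\le D_vh_t\le h_t(o)$ and
\begin{equation}\label{eq:ql}
0\le D_vh_t(A')-D_vh_t(A)\le C\sum_{y\in A\setminus A',\,y\ne v}K(v,y)\qquad\hbox{for }A'\subset A.
\end{equation}

Let $\U$ be the class of functions $u_s(A)$, for $s\ge0$ and finite $A\subset\T$, such that $u_s(\es)=0$ and:
\begin{enumerate}[noitemsep,label=(U\arabic*)]
\item $\partial_su_s+\mu(u_s)=0$ at $\lambda=\lambda_c$.
\item $0\le D_xu_s(A)\le u_s(x)\le1$.
\item $D_xu_s(A)\ge u_s(x)-\sum_{y\in A\setminus x}K(x,y)$.
\end{enumerate}
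Fix a small $c_0>0$. The functions $c_0h_{t-s}(A)$ are Lipschitz in $s$ with constant $C|A|$. By \eqref{eq:growth} and \eqref{eq:ql}, they have subsequential limits as $\lambda\to\lambda_c$ and $t\to\infty$, and each limit is in $\U$. Fix one such limit $u^0$. Then $u_s^0(x)$ does not depend on $x$ and is at least $c_0$.

Write $u_s^R(x)$ for the average of $u_s(y)$ over the vertices $y$ at distance $R$ from $x$.

\begin{lemma}[Liouville property]\label{lem:liou}
There is a function $h$ of finite sets, with $h(o)=1$, for which the following holds. Let $u$ be a random element of $\U$, and let $g:[0,\infty)\to[0,1]$ be deterministic and continuous. If
$$\lim_{R\to\infty}\sup_{s,x}\E|u_s^R(x)-g(s)|=0,$$
then $g$ is constant, and almost surely $u_s(A)=g\,h(A)$ for all $s,A$.
\end{lemma}

\begin{proof}
We work at $\lambda_c$. The plan is to express $u_s(A)$ in terms of smooth averages of its values on single vertices.

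A \emph{free branch} of a finite nonempty set $A$ is a component $e$ of $\T\setminus A$ joined to $A$ by exactly one edge. Let $a_e\in A$ and $v_e\in e$ be the ends of that edge, and let $\mathcal B(A)$ be the set of free branches, with $\mathcal B(\es)=\es$. In the subtree spanned by $A$, the degrees of the vertices of $A$ sum to at most $2|A|-2$. Hence
\begin{equation}\label{eq:free}
|A|\le|\mathcal B(A)|\le d|A|.
\end{equation}

Fix integers $L,R\ge1$. In each free branch choose $x_e$ at distance $2R$ from $a_e$. Sample $t$ uniformly from $[1,L+1]$, and independently sample each $y_e$ uniformly among the vertices at distance $R$ from $x_e$. The $y_e$ are distinct and at distance at least $R$ from $A$. Run $\tx^A$ until time $t$, and let $E_e$ be the event that during $[0,t]$:
\begin{itemize}[noitemsep]
\item there is no recovery mark at $a_e$;
\item there is exactly one arrow between $a_e$ and $v_e$, and it points to $v_e$;
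\item the infection that this arrow starts inside $e$ equals $\{y_e\}$ at time $t$.
\end{itemize}
Given $t$ and the $y$'s, this has probability at least some $c_*=c_*(L,R)>0$. Thin $E_e$ with an independent coin so that the conditional probability is exactly $c_*$. Let $A'$ be obtained from $\tx_t^A$ by deleting each $y_e$ for which $E_e$ occurs.

Fix $u\in\U$. Deleting these vertices one at a time and using (U2) and (U3),
$$\Big|u_{s+t}(\tx_t^A)-u_{s+t}(A')-\sum_e\mathbf 1_{E_e}u_{s+t}(y_e)\Big|\le\sum_e\mathbf 1_{E_e}\sum_{w\in\tx_t^A\setminus y_e}K(y_e,w).$$
Given $E_e$, the process outside $e$ is a contact process on $\T\setminus e$ conditioned on an event of probability $e^{-t}$. Given $t$ and the $y$'s, the right side therefore has mean at most
$$c_*e^{2L+1}\sum_e\sum_{a\in A}(Kp_{L+1})(y_e,a)\le c_*\,\delta_{L,R}\,|\mathcal B(A)|.$$
Here $\delta_{L,R}$ is $e^{2L+1}$ times the operator norm of the part of $Kp_{L+1}$ at distances at least $R$, and we used \eqref{eq:free}. For fixed $L$, $\delta_{L,R}\to0$ as $R\to\infty$. Put $\bar u_s(x)=L^{-1}\int_1^{L+1}u^R_{s+t}(x)\,dt$. By (U1),
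\begin{equation}\label{eq:round}
\Big|u_s(A)-\E u_{s+t}(A')-c_*\sum_e\bar u_s(x_e)\Big|\le c_*\,\delta_{L,R}\,|\mathcal B(A)|.
\end{equation}
The error carries the same factor $c_*$ as the sum, so it does not matter how small $c_*$ is.

Iterate the construction from $A_0=A$. This gives sets $A_j$ at times $t_j$, with $t_0=0$. Define measures on $\T\times[0,\infty)$, not depending on $u$, by
$$\RR_k=c_*\,\E\sum_{j<k}\ \sum_{e\in\mathcal B(A_j)}\delta_{(x_e,t_j)},$$
and write $|\RR_k|$ for the total mass. Summing \eqref{eq:round},
$$\Big|u_s(A)-\E u_{s+t_k}(A_k)-\int\bar u_{s+t}(x)\,\RR_k(dx,dt)\Big|\le\delta_{L,R}|\RR_k|.$$
Take $R$ large enough that $\delta_{L,R}\le c_0/2$. The choice $u=u^0$ gives $|\RR_k|\le2|A|/c_0$, so $\RR_k$ increases to a measure $\RR$ of mass at most $C|A|$. By \eqref{eq:free}, $\sum_j\E|A_j|<\infty$. Since $0\le u_s(A_k)\le|A_k|$, we may let $k\to\infty$ and obtain, for every $u\in\U$,
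\begin{equation}\label{eq:regen}
\Big|u_s(A)-\int\bar u_{s+t}(x)\,\RR(dx,dt)\Big|\le C\delta_{L,R}|A|.
\end{equation}

Now let $u,g$ be as in the statement, and let $\bar g(s)=L^{-1}\int_1^{L+1}g(s+t)\,dt$. By \eqref{eq:regen}, $u_s(A)$ is the limit in $L^1$, as $R\to\infty$, of $\int\bar g(s+t)\,\RR(dx,dt)$. This expression is deterministic, and is Lipschitz in $s$ with constant $C|A|/L$. As $L$ is arbitrary, $u_s(A)$ is deterministic and constant in $s$. So $g$ is constant too. Taking $L=1$ now gives $u_s(A)=\lim_{R\to\infty}g|\RR|$. The case $u=u^0$ shows that $h(A)=\lim_{R\to\infty}|\RR|$ exists and that $h(o)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Limits are taken as $\lambda\to\lambda_c$ and $t\to\infty$. Applying Lemma \ref{lem:liou} to the subsequential limits of $c_0h_{t-s}$ gives
\begin{equation}\label{eq:ratio}
h_t(A)/h_t(o)\to h(A).
\end{equation}
Thus $h$ is invariant under automorphisms, satisfies \eqref{eq:ql}, has $0\le D_vh\le1$, and has zero drift at $\lambda_c$.

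We first consider the process seen from an infected vertex. On the sets containing $o$ define the measure $\nu_t=e^{-rt}\sum_x\P(\tx_t^x\in\cdot\,)$. If $\phi(x,A)$ is bounded and invariant under automorphisms, then $\E[\phi(y,\tx_t^x);y\in\tx_t^x]$ is radial and hence symmetric in $x,y$. Therefore
\begin{equation}\label{eq:mtp}
\E\sum_{x\in\tx_t}\phi(x,\tx_t)=e^{rt}\int\phi(o,A)\,\nu_t(dA).
\end{equation}
By duality and \eqref{eq:meet}, $\nu_t$ has mass $h_t(o)$, and
$$\nu_t\{A:A\cap S=\es\}=h_t(S\cup o)-h_t(S),\qquad\nu_t\{A:y\in A\}=e^{-rt}\E|\tx_t^o\cap\tx_t^y|\le CK(o,y).$$
By \eqref{eq:ratio} and inclusion--exclusion, $\nu_t/h_t(o)$ converges on cylinder events to a probability measure $\nu$, with $\nu\{A:A\cap S=\es\}=h(S\cup o)-h(S)$.

For a set function $F$ and $x\in A$, define
$$\phi_0^F(x,A)=\E D_xF(A_{<x}),\qquad\phi_1^F(x,A)=\sum_{v\sim x,\,v\notin A}D_vF(A),$$
$$\phi_2^F(x,A)=(D_xF(A))^2+\lambda\sum_{v\sim x,\,v\notin A}(D_vF(A))^2,$$
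where $A_{<x}$ is the set of points preceding $x$ in a uniformly random ordering of $A$. If $F(\es)=0$, the sums of $\phi_0^F$ and $\phi_2^F$ over $x\in A$ are $F(A)$ and $\sigma^2(F)(A)$.

Let $F=h$, or $F=h_s/h_s(o)$ with $s\to\infty$. By \eqref{eq:ql}, replacing $A$ by $A\cap\B_R$ changes the $\nu_t$-integral of $\phi_i^F(o,A)$ by at most
$$C\sum_{v\in\B_1}\sum_{y\notin\B_R}K(v,y)K(o,y).$$
This tends to zero as $R\to\infty$, because the rows of $K$ are in $\ell^2$. It follows that the limits $\Lambda_i=\lim_{R\to\infty}\int\phi_i^h(o,A\cap\B_R)\,\nu(dA)$, evaluated at $\lambda_c$, exist, and that
\begin{equation}\label{eq:erg}
\E\sum_{x\in\tx_t}\phi_i^F(x,\tx_t)=e^{rt}h_t(o)\big(\Lambda_i+o(1)\big).
\end{equation}

Next we show that $\Lambda_1,\Lambda_2>0$. In each free branch $e$ of $A$ choose $y_e$ at distance $R$ from $a_e$. Consider the event that no arrow joins $a_e$ and $v_e$ during $[0,1]$ and that $y_e\in\tx_1^{v_e}$. At $\lambda_c$ it has a probability $c_R>0$ that does not depend on $e$, and it is independent of the marks in $\T\setminus e$. Since $h$ is increasing and has zero drift, \eqref{eq:ql} gives
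$$D_{v_e}h(A)=\E\big[h(\tx_1^A\cup\tx_1^{v_e})-h(\tx_1^A)\big]\ge c_R\Big(1-C\sum_{a\in A}(Kp_1)(y_e,a)\Big).$$
Sum over $e$, bound the double sum by an operator norm as before, and fix $R$ large. With \eqref{eq:free} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:pos}
\sum_{x\in A}\phi_1^h(x,A)\ge c|A|,\qquad\sigma^2(h)(A)\ge c|A|.
\end{equation}
Positivity now follows from \eqref{eq:erg}.

To prove (a), use the Markov property and \eqref{eq:erg} with $i=0$ to get $h_{2t}(o)=h_t(o)^2(\Lambda_0+o(1))$. By \eqref{eq:growth}, $\Lambda_0>0$. Define
$$m=1/\Lambda_0,\qquad\beta=m\Lambda_1,\qquad\kappa=m\Lambda_2/2.$$
The function $f(t)=\log(h_t(o)/m)$ is bounded. Given $\eta>0$, it satisfies $|f(2t)-2f(t)|\le\eta$ for all $t\ge t_0(\eta)$, once $|\ep|$ is small. Taking suprema gives $\sup_{t\ge t_0}|f(t)|\le\eta$. Thus $h_t(o)\to m$. Since $\mu(h)(A)=\ep\sum_{x\in A}\phi_1^h(x,A)$, \eqref{eq:erg} also gives
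$$\E h(\tx_t)=e^{rt}(1+o(1)),\qquad\frac d{dt}\log\E h(\tx_t)=\ep(\beta+o(1)).$$
For fixed $\lambda$, the long-time average of this logarithmic derivative is $r$. Hence $r=(\beta+o(1))\ep$.

For (b), consider the martingale $\mathcal M_s=e^{r(t-s)}h_{t-s}(\tx_s)$, which ends at $|\tx_t|$. Its mean diffusivity is bounded. By \eqref{eq:erg} it equals $e^{r(2t-s)}(m^3\Lambda_2+o(1))$ when $s$ and $t-s$ are large, and integrating gives the second moment. The jumps of $\mathcal M$ are bounded and $0\le\mathcal M_s\le C|\tx_s|$, so the drift of $\mathcal M^3$ is at most $C|\tx_s|^2$. Integrating gives the third moment bound.

For (c), \eqref{eq:pos} and $h(A)\le|A|$ show that for $C\ep^+\le\vartheta\le1$,
$$\mu(e^{-\vartheta h})\ge e^{-\vartheta h}|A|\,(c\vartheta^2-d\ep^+\vartheta)\ge c_1\vartheta^2h\,e^{-\vartheta h}.$$
Let $\vartheta_s=1/(1+c_1(t-s))$. If $\vartheta_0\ge C\ep^+$, then $\exp(-\vartheta_sh(\tx_s))$ is a submartingale, so $\E[1-e^{-h(\tx_t)}]\le\vartheta_0$. Since $h\ge1$ on nonempty sets, $\P(\tx_t\ne\es)\le C/t$ in this range. Larger $t$ are covered by monotonicity in $t$.
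\end{proof}

\noindent\textbf{From the tree to the graph.} Let $\pi:\T\to G_n$ be a uniformly random covering map, with expectation $\mathbf E$ and probability $\mathbf P$. That is, $\pi o$ is uniform, and the remaining edges at each vertex are matched uniformly. The law of $\pi$ is invariant under automorphisms of $\T$, and geodesics are mapped to non-backtracking random walks. So for $x\ne y$,
$$\mathbf P(\pi x=\pi y)=n^{-1}\tr Q_{\dist(x,y)}\le n^{-1/2-\alpha}.$$
In particular, $\pi$ is injective on any fixed ball with probability tending to one.

Let $p_t[k]$ be the sum of $p_t(o,y)$ over $y$ at distance $k$ from $o$. The projections of $p_t$ and $q_t$ to $G_n$ are $\bar p_t=\sum_kp_t[k]Q_k$ and $\bar q_t=\bar p_t\bar p_t$. By \eqref{eq:growth} and the $\ell^2$ bound on $p_t$,
$$e^{-rt}p_t[k]\le C\min\big(1,(d-1)^{k/2}e^{-\gamma t/2}\big).$$
Together with \eqref{eq:nb}, this gives $\|e^{-rt}\bar p_t-h_t(o)J\|\le Ce^{-ct}$. We fix $C_0$ in the definition of $T$ large enough that, entrywise,
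\begin{equation}\label{eq:mix}
\bar p_t\le Ce^{rt}/n\quad\hbox{and}\quad\bar q_t\le Ce^{2rt}/n\qquad\hbox{for }t\ge T/3.
\end{equation}

The role of $K$ on $G_n$ is played by $k(x,y)=\int_0^T\bar q_s(x,y)\,ds+T/n$. It has two properties. For every $A\subset V$,
\begin{equation}\label{eq:k}
\sum_{x,y\in A,\ \dist(x,y)\ge R}k(x,y)\le\eta_R|A|+CT|A|^2/n,
\end{equation}
where $\eta_R\to0$ as $R\to\infty$ and $\eta_R$ does not depend on $n$. Also, for fixed $x,y\in\T$,
\begin{equation}\label{eq:kK}
k(\pi x,\pi y)\le K(x,y)+o(1)\quad\hbox{in probability.}
\end{equation}
For both, split the integral at a large constant $s_0$. The part beyond $s_0$ is the sum of a matrix with entries $O(T/n)$ and one of norm at most $Ce^{-cs_0}$. In the part before $s_0$, tree distances of at least $R$ contribute row sums that vanish as $R\to\infty$. For \eqref{eq:kK}, use in addition that $\pi$ is injective on $\B_R(x)$ with probability tending to one.

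\begin{lemma}[Comparison with the tree]\label{lem:cover}
For each covering $\pi$ and finite $S\subset\T$, there is a coupling with $\xi_t^{\pi S}\subset\pi\tx_t^S$. If $t\ge1$ and $rt$ is bounded above, then
$$0\le\E|\tx_t^S|-\mathbf EH_t(\pi S)\le C_S\,e^{rt}\big(tTn^{-1/2-\alpha}+t^2/n\big).$$
\end{lemma}

\begin{proof}
Let $\check\xi_0\subset S$ be mapped bijectively onto $\pi S$. Run $\check\xi$ with the marks of $\tx^S$, but block the infection of a healthy vertex $v$ whenever $\pi v\in\pi\check\xi$. Then $\check\xi_t\subset\tx_t^S$, $\pi$ is injective on $\check\xi_t$, and $\pi\check\xi$ is a contact process on $G_n$. This gives the coupling.

Let $\chi(A)$ count the ordered pairs of distinct points of $A$ with the same image. A blocked infection of $v$ at time $s$ requires that $\tx_s^S$ contain a neighbour of $v$ and some $w\ne v$ with $\pi w=\pi v$. In that case $v,w\in\tx^S_{s+1}$ with probability bounded below. Also $\P(\tx_1=S)\ge c_S$. So the mean rate of blocked infections is at most $C_S\E\chi(\tx_{s+2})$, and $|S\setminus\check\xi_0|\le C_S\E\chi(\tx_1)$. The drift of $e^{r(t-s)}h_{t-s}(\check\xi_s)$ comes only from blocked infections. Hence
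$$\E|\tx_t^S|-H_t(\pi S)\le C_Se^{rt}\Big(\E\chi(\tx_1)+\int_0^te^{-rs}\,\E\chi(\tx_{s+2})\,ds\Big).$$
By the symmetry used in \eqref{eq:mtp}, and by \eqref{eq:meet},
$$\mathbf E\,\E\chi(\tx_s)\le Ce^{rs}\int_0^{s+1}e^{-ru}\sum_{w\ne o}\mathbf P(\pi w=\pi o)\,q_u(o,w)\,du.$$
The sum is at most $Ce^{2ru}n^{-1/2-\alpha}$. For $u\ge T$ it is also at most $n^{-1}\tr\bar q_u\le Ce^{2ru}/n$. The right side is thus at most $Ce^{rs}(Tn^{-1/2-\alpha}+(s+1)/n)$, and the lemma follows.
\end{proof}

In particular $\P(y\in\xi_t^x)\le\bar p_t(x,y)$. The first inequality of \eqref{eq:meet} then holds on $G_n$ with $\bar q$ in place of $q$, by the same proof.

\begin{proof}[Proof of Theorem \ref{thm:mem}]
Constants may depend on $M$. For (a), duality, \eqref{eq:var}, Lemma \ref{lem:cover} and Theorem \ref{thm:tree}(a) give
$$\E\hat X(\Pi_z)=\frac Nn\sum_x\E\big[1-e^{-z|\xi_T^x|/(mN)}\big]=\frac z{mn}\sum_xH_T(x)+O(T/N)=z+o(1).$$
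Since $D_v\hat X\le CN/n$, the Efron--Stein inequality bounds the variance by $CN/n$.

For (b), let $U_t(S)=\P(\xi_t^S\cap B\ne\es)$ and $U=U_T$. Then $0\le D_xU_t\le U_t(x)$. For $t\le T$ we have $\sum_xU_t(x)=H_t(B)\le Cn/N$, and for $T/3\le t\le T$, \eqref{eq:mix} gives $U_t(x)\le C/N$. Apply Lemma \ref{lem:dec} to $F(A)=\mathbf 1(A\cap B=\es)$. Use the bound on $U_{t-s}(x)$ when $s\le T/3$, and \eqref{eq:mix} with the bound on the sum when $s\ge T/3$. For $2T/3\le t\le T$ this gives
\begin{equation}\label{eq:cov}
\big|1-U_t(S\cup S')-(1-U_t(S))(1-U_t(S'))\big|\le\frac CN\sum_{x\in S,\,y\in S'}k(x,y).
\end{equation}

We first evaluate $U$ on small sets. We claim that for each finite $S\subset\T$, uniformly in $B$,
\begin{equation}\label{eq:local}
\mathbf E\big|NU(\pi S)-\hat X(B)h(S)\big|\to0.
\end{equation}
Take any sequence of sets $B$ and a small constant $c_1$. For $s\le T/3$ put
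$$u_s^n(S)=c_1NU_{T-s}(\pi S),\qquad g_n(s)=c_1\frac Nn\sum_xU_{T-s}(x).$$
These functions are bounded and Lipschitz in $s$, uniformly in $n$. Along a subsequence, $g_n\to g$ and $u^n\to u$ in distribution, locally uniformly in $s$.

The limit $u$ is in $\U$. Indeed, (U2) is immediate. The backward equation holds for $u^n$ at $S$, with rate $\lambda_n$, whenever $\pi$ is injective on $S$, and its integrated form passes to the limit to give (U1). Property (U3) follows from \eqref{eq:cov} and \eqref{eq:kK}. The average of $u_s^n$ over the sphere of radius $R$ about $x$ is $c_1N(Q_RU_{T-s})(\pi x)$, and $\pi x$ is uniform. By \eqref{eq:nb}, this average is within $Ce^{-cR}$ of $g_n(s)$ in $L^2$. So Lemma \ref{lem:liou} applies. Since $g_n(0)=c_1\hat X(B)$, we obtain \eqref{eq:local}.

Next we evaluate $U$ on a general set. List $A=\{a_1,a_2,\dots\}$ in a fixed order of $V$, and let $A_i=\{a_1,\dots,a_i\}$. Fix $R<R'$, and put
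$$I_i=A_{i-1}\cap\B_R(a_i),\qquad O_i=A_{i-1}\setminus\B_{R'}(a_i),\qquad e_i=U(I_i\cup a_i)-U(I_i)\in[0,C/N].$$
The increment $U(A_i)-U(A_{i-1})$ is the probability that the infection from $a_i$ reaches $B$ at time $T$ while that from $A_{i-1}$ does not. We approximate it in three steps.
\begin{enumerate}[noitemsep]
\item Replace $A_{i-1}$ by $I_i\cup O_i$. Each deleted vertex $y$ costs at most the probability that both $a_i$ and $y$ reach $B$. By \eqref{eq:cov}, this is at most $C/N^2+Ck(a_i,y)/N$.
\item Apply \eqref{eq:cov} to $(I_i,O_i)$ and to $(I_i\cup a_i,O_i)$. This replaces the increment by $e_i(1-U(O_i))$. The error involves pairs at distance at least $R'-R$, and each pair occurs for at most $|\B_R|$ values of $i$.
\item Replace $U(O_i)$ by $U(A_{i-1})$, at cost $C_{R'}/N^2$.
\end{enumerate}
Thus $1-U(A_i)=(1-e_i)(1-U(A_{i-1}))$ up to these errors. Summing them with \eqref{eq:k},
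$$\Big|1-U(A)-e^{-\sum_ie_i}\Big|\le C\big(\eta_R+|\B_R|\eta_{R'-R}\big)\frac{|A|}N+C_{R'}\Big(\frac{|A|}{N^2}+\frac{T|A|^2}{Nn}\Big).$$
The left side is at most $1$, so the last fraction may be replaced by its square root. Since $\int|A|\,d\Gamma\le MN$, the $\Gamma$-integral of the left side is at most $C(\eta_R+|\B_R|\eta_{R'-R})+o(1)$.

If a covering map is injective on the ball of radius $R$ about a lift of $a_i$, use it to regard $I_i\cup a_i$ as a subset of $\T$, and let $w_i=h(I_i\cup a_i)-h(I_i)$. Otherwise let $w_i=0$. The sum $w_R(A)=\sum_iw_i$ lies in $[0,|A|]$ and does not depend on $B$. There are finitely many subsets of $\B_R$, so \eqref{eq:local} and the hypothesis on $\Gamma$ give
$$\int\Big|\sum_ie_i-\hat X(B)w_R(A)/N\Big|\,\Gamma(dA)\to0.$$
Define $\Theta(z)=\int(1-e^{-zw_R(A)/N})\,\Gamma(dA)$, which is $M$-Lipschitz. Given $\eta>0$, choose $R$ and then $R'$ large. We have shown that, uniformly over $B$ with $X(B)$ bounded,
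$$\Big|\int U(A)\,\Gamma(dA)-\Theta(\hat X(B))\Big|\le\eta+o(1).$$
Apply this also to $\Pi_z$ in place of $B$, with $z=\hat X(B)$, and average over $\Pi_z$. Large values of $X(\Pi_z)$ contribute $o(1)$, because both terms are at most $CX(\Pi_z)$, which has bounded mean and vanishing variance. By (a), the average of $\Theta(\hat X(\Pi_z))$ is $\Theta(z)+o(1)$. The average of $U(A)$ is $\E[1-e^{-z|\xi_T^A|/(mN)}]$. Since $\eta$ is arbitrary, (b) follows.

For (c), take $\Gamma=(N/n)e^{-rs}\sum_x\P(\xi_s^x\in\cdot\,)$, which satisfies the hypothesis of (b) with a constant in place of $M$. By duality, the left side of (b) is $(N/n)e^{-rs}H_{s+T}(B)$. On the right side use Lemma \ref{lem:cover} to replace $\xi^x_{s+T}$ by $\tx_{s+T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dd}]
For $\delta\in(0,1/2)$, to be chosen, let
$$\bar H=\frac1{\delta N}\int_0^{\delta N}H_{s+T}\,ds,\qquad Y=\frac Nn\bar H.$$
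Then $0\le D_v\bar H\le C$. The remaining constants may depend on $M$.

\emph{Drift.} Expand the exponential in Theorem \ref{thm:mem}(c) to second order, and use Theorem \ref{thm:tree}(a) and (b). Uniformly for $t\in[0,1]$ and $X(A)$ bounded,
\begin{equation}\label{eq:flow}
\frac NnH_{tN+T}(A)=\hat X(A)+t\,b(\hat X(A))+O(t^2)+o(1).
\end{equation}
Since $\mu(H_s)=\partial_sH_s$, we have $N\mu(\bar H)=(H_{\delta N+T}-H_T)/\delta$. So at every such set,
\begin{equation}\label{eq:drift}
Y=\hat X+O(\delta)+o(1),\qquad N\mu(Y)=b(Y)+O(\delta)+o(1).
\end{equation}

\emph{Diffusivity.} Define the local functional
$$\Sigma(A)=\sum_{x\in A}\phi_2^{\bar H}(x,A\cap\B_R(x)),\qquad\hbox{which has}\quad|D_v\Sigma|\le C_R.$$
For $s\le\delta N+T$, the graph version of \eqref{eq:meet} and \eqref{eq:mix} give $\E|\xi_s^v\cap\xi_s^y|\le C(k(v,y)+\delta N/n)$. Hence $\bar H$ satisfies \eqref{eq:ql} with the kernel $k+\delta N/n$. Applying \eqref{eq:k} to the union of $A$ and its neighbours, we find that for $X(A)$ bounded,
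\begin{equation}\label{eq:trunc}
\frac Nn\big|\sigma^2(\bar H)(A)-\Sigma(A)\big|\le C(\eta_R+\delta)+o(1).
\end{equation}

To compute the mean of $\Sigma(\xi_T^B)$, sum over the possible patterns around an infected vertex. Each vertex is infected with probability at most $C/N$, so
$$\frac Nn\E\Sigma(\xi_T^B)=\mathbf E\sum_{o\in S\subset\B_R}N\P\big(\xi_T^B\cap\pi\B_R=\pi S\big)\,\phi_2^{\bar H}(\pi o,\pi S)+o(1).$$
By duality, inclusion--exclusion and \eqref{eq:local}, the first factor in the sum is $\hat X(B)\,\nu\{A:A\cap\B_R=S\}+o(1)$ in $L^1(\mathbf P)$. By Lemma \ref{lem:cover} and the convergence $h_t\to mh$, we have $\mathbf E|\bar H(\pi S)-mh(S)|\le C_S\delta+o(1)$. Since $m^2\Lambda_2=2m\kappa$,
\begin{equation}\label{eq:mean}
\Big|\frac Nn\E\Sigma(\xi_T^B)-2m\kappa\hat X(B)\Big|\le\eta'_R+C_R\delta+o(1),
\end{equation}
where $\eta_R'\to0$ as $R\to\infty$.

\emph{Concentration.} Let $I=\int_0^{2T}|\xi_s^B|\,ds$, which has mean at most $CTn/N$. The martingale of its conditional expectations has jumps at most $CT$ and predictable quadratic variation at most $CT^2I$. Apply \eqref{eq:spe} with $a=Tn/N$ and $\vartheta=c/T^2$, where $c$ is small enough that the variation term is at most $I/2$. This gives $\P(I>CTn/N)\le e^{-cn/(NT)}$.

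Now let $F$ have $|D_vF|\le C$, and let $t\le2T$. The conditional expectations of $F(\xi_t^B)$ have bounded jumps and predictable quadratic variation at most $CI$. Applying \eqref{eq:spe} with $\vartheta$ a small multiple of $1/T$, we find that for each $\rho>0$ there is $c>0$ with
\begin{equation}\label{eq:conc}
\P\big(|F(\xi_t^B)-\E F(\xi_t^B)|>\rho n/N\big)\le3e^{-cn/(NT)}.
\end{equation}

Use \eqref{eq:conc} at time $T$ for the functions $|A|$, $\bar H$ and $\Sigma$. We have $\E X(\xi_T^B)=\hat X(B)$, and \eqref{eq:flow} gives $\E Y(\xi_T^B)=\hat X(B)+O(\delta)+o(1)$. Choose $R$ large, and then $\delta$ and $\rho$ small. Since $(n/N)\sigma^2(Y)=(N/n)\sigma^2(\bar H)$, estimates \eqref{eq:drift}--\eqref{eq:mean} show that
\begin{equation}\label{eq:one}
\P(\xi_T^B\hbox{ is not good})\le Ce^{-cn/(NT)}.
\end{equation}
We make these choices so that \eqref{eq:one} holds whenever $X(B)\le M_1$. Here $M_1\ge M+1$ is large enough that $\E X(\xi_s^B)\le M_1-1$ for $s\le2T$ and $X(B)\le M$.

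\emph{All times.} Start from $B$ with $X(B)\le M$. Call a time $s$ \emph{exceptional} if $s\le2T$ and $X(\xi_s)>M_1$, or if $s\ge T$, $X(\xi_{s-T})\le M_1$ and $\xi_s$ is not good. By \eqref{eq:conc}, \eqref{eq:one} and the Markov property, each time is exceptional with probability at most $Ce^{-cn/(NT)}$.

On the event $\zeta\le t\wedge\zeta'$, either $X$ exceeds $M_1$ by time $T$, or $X\le M_1$ throughout $[0,\zeta)$. In both cases there is an exceptional stopping time in $[0,t]$. The total jump rate is at most $Cn$, so with conditional probability bounded below, the following $1/n$ units of time are also exceptional. Comparing with the mean length of the set of exceptional times in $[0,t+1]$,
$$\P(\zeta\le t\wedge\zeta')\le Cn(t+1)e^{-cn/(NT)}.$$
Since $n/(NT)\ge\sqrt n/T$, the factor $Cn$ is absorbed by reducing $c$.
\end{proof}

\end{document}
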